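\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tW}{\widetilde W}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\begin{document}
\title{Exact minimax estimation of the Wigner function with ideal detectors: maximal negativity and pure states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a very smooth Wigner function at a point from $n$ ideal homodyne measurements. Gu\c{t}\u{a} and Artiles found the exact risk, of order $(\log n)^3/n$, under a non-degeneracy condition. We remove this condition. The local minimax risk around every state is an explicit sum of three terms, the first of which is theirs, and one estimator attains it. At points of maximal negativity the order drops to $\log n/n$, and the classical estimator is not rate optimal. We then show that over the pure states of the same class the minimax risk is asymptotic to $\log n/(4\beta^2 n\log\log n)$, where $\beta$ is the smoothness parameter. The nonlinear estimators which give this bound have risk $O(1/n)$ at every fixed pure state.
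\end{abstract}

\section{Introduction}

The state of a light mode can be reconstructed by measuring randomly chosen quadratures on many identical pulses. This method, Quantum Homodyne Tomography \cite{VR}, produces a sample from the Radon transform of the Wigner function $W_\rho$. Single values $W_\rho(z)$ are of direct interest, because a negative value certifies that the state is not classical.

The nonparametric study of this problem began in \cite{AGG}. For ideal detectors the closest work to ours is that of Gu\c{t}\u{a} and Artiles \cite{GA}, who built on a theorem of Cavalier \cite{Cav} for probability densities. They considered the class of states
\[
\cW(\beta,L)=\{\rho:\|\rho\|_\beta^2\le L\},\qquad
\|\rho\|_\beta^2=\frac1{4\pi^2}\int_{\R^2}|\tW_\rho(w)|^2e^{2\beta|w|}\,dw ,
\]
and showed that filtered back-projection has asymptotic risk
\begin{equation}\label{GA}
\frac{R_\rho(z)}{192\pi^2\beta^3}\,\frac{(\log n)^3}{n}
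\end{equation}
when $R_\rho(z)>0$. Here $R_\rho(z)$ is the integral of the Radon transform over the lines through $z$. They proved a matching lower bound for the normalized risk over the set $\{R_\rho(z)\ge\alpha_n\}$, where $\alpha_n\to0$ and $\alpha_n(\log n)^{1/3}\to\infty$. Other work treats noisy detectors \cite{BGA}, the $L_2$ risk \cite{ABM} and the sup-norm risk \cite{LMP}. More recently, pointwise upper bounds of order $1/n$ up to logarithms were given in \cite{OM}, and \cite{Inn} discusses the fact that the formal unbiased kernel for $W_\rho(z)$ is only a distribution.

To our knowledge, two questions have remained open. The first is what happens when $R_\rho(z)$ is small or zero. This is the case at the centre of a one-photon state or an odd cat state, where $W_\rho(z)=-1/\pi$. The second, raised in general terms in \cite{GA}, is whether quantum structure can be used to build better estimators.

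Theorems \ref{T1} and \ref{T2} answer the first question. They give the exact risk in shrinking neighbourhoods of every state of $\cW(\beta,L)$. The expression \eqref{GA} turns out to be valid as long as $R_\rho(z)(\log n)^2\to\infty$, and at this threshold two more terms appear. Theorems \ref{T3} and \ref{T4} answer the second. If $\cP(\beta,L)$ is the set of pure states in $\cW(\beta,L)$, and $L$ exceeds the value of $\|\rho\|_\beta^2$ at the vacuum, they show that
\begin{equation}\label{pure}
\inf_{\widehat W}\ \sup_{\rho\in\cP(\beta,L)}\bE_\rho\big(\widehat W-W_\rho(z)\big)^2
=\frac{1+o(1)}{4\beta^2}\,\frac{\log n}{n\log\log n}.
\end{equation}

Several ideas come from elsewhere. Choosing a homodyne kernel from the data to reduce its variance goes back to \cite{DP}, and faster rates where a density is small were studied in \cite{PR}. We use the van Trees inequality as in \cite{Cav,GA}, and mixtures of thermal states as in \cite{GA,BGA}. The estimator for pure states is a one-step correction of a pilot estimator, a standard semiparametric device, and its main term imitates off-axis holography \cite{LU}. The hardest pure states have two distant components, a known source of instability in phase retrieval \cite{ADGY}. The factor $\log\log n$ comes from the classical limit on the decay of a function which is analytic in a strip.

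Section \ref{S2} describes the model. The theorems are stated and proved in Section \ref{S3}, with the help of lemmas collected in Section \ref{S4}.

\section{Quantum Homodyne Tomography and the Wigner function}\label{S2}

A state is a positive operator $\rho$ of trace one on $L_2(\R)$. It is pure if $\rho=\kb\psi\psi$ for a unit vector $\psi$, and we then write $\psi$ in place of $\rho$ in subscripts. For operators, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Hilbert--Schmidt norms. Let $\bQ$ be multiplication by $x$ and $\bP=-i\,d/dx$. The number operator $\bN=(\bQ^2+\bP^2-1)/2$ satisfies $\bN e_k=ke_k$, where $e_k$ are the orthonormal Hermite functions. They obey the bound \cite[Lemma 1.5.2]{Tha}
\begin{equation}\label{herm}
\|e_k\|_\infty\le C(k+1)^{-1/12}.
\end{equation}

Put $w_\phi=(\cos\phi,\sin\phi)$, $[z,\phi]=z\cdot w_\phi$ and $\bX_\phi=\bQ\cos\phi+\bP\sin\phi$. Let $\nu$ be the uniform distribution on $[0,\pi]$, and $d\mu=dx\,d\nu(\phi)$. We observe independent pairs $(X_i,\Phi_i)$, $i\le n$, with $\mu$-density $p_\rho$, where $p_\rho(\cdot,\phi)$ is the density of $\bX_\phi$ in the state $\rho$. The map $\rho\mapsto p_\rho$ is linear, and
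\[
p_\psi(x,\phi)=|\psi^\phi(x)|^2,\qquad \psi^\phi:=e^{-i\phi\bN}\psi .
\]
The function $\psi^{\phi+\pi/2}$ is the unitary Fourier transform of $\psi^\phi$.

We write $\widetilde f(t)=\int f(x)e^{-itx}dx$. The Wigner function of a trace class operator $A$ is defined by $\tW_A(u,v)=\Tr(Ae^{-iu\bQ-iv\bP})$. We use the standard relations \cite{Fol}
\begin{equation}\label{slice}
\widetilde{p_A(\cdot,\phi)}(t)=\tW_A(tw_\phi),\qquad |\tW_A|\le\|A\|_1,\qquad
\Tr(A^*B)=\frac1{2\pi}\int\overline{\tW_A}\,\tW_B\,dw .
\end{equation}
For $A=\kb fg$, Plancherel's theorem gives
\begin{equation}\label{marg}
\frac1{2\pi}\int|\tW_A(u,v)|^2du=\int|f(x-v)|^2|g(x)|^2dx ,
\end{equation}
and replacing $f,g$ by $f^\phi,g^\phi$ rotates $\tW_A$. For $z=(q,p)$, the displaced parity $(\Pi_zf)(x)=e^{2ip(x-q)}f(2q-x)$ is selfadjoint and unitary, and \cite{Roy}
\begin{equation}\label{parity}
\pi W_\rho(z)=\Tr(\rho\Pi_z),\qquad \Pi_z\bX_\phi\Pi_z=2[z,\phi]-\bX_\phi .
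\end{equation}
In this notation $R_\rho(z)=2\pi\int p_\rho([z,\phi],\phi)\,d\nu$.

A translation of $W_\rho$ by $\zeta\in\R^2$ is a unitary conjugation of $\rho$. It preserves both of our classes and replaces $X_i$ by $X_i+[\zeta,\Phi_i]$. We may therefore move the origin freely.

\section{The main results}\label{S3}

Throughout, $T=\log n/(2\beta)$ and $n$ is large. The positive constants $c,C$ may change from line to line. They depend on $\beta$, $L$ and other fixed parameters, but not on $n$, $\rho$ or $z$, and all $o(\cdot)$ terms are uniform in $\rho$ and $z$. Define
\begin{equation}\label{rate}
r_n^2(\rho,z)=\frac1{4\pi n}\int\Big[\frac{T^3}3\,p+\frac{T^2}2\sqrt{\big(2pp''-(p')^2\big)_+}+\frac T2\,(p'')_+\Big]d\nu(\phi),
\end{equation}
where $p,p',p''$ are $p_\rho(\cdot,\phi)$ and its derivatives at $[z,\phi]$. Errors will be measured against $s_n^2=r_n^2+T/n$. We shall see after Theorem \ref{T2} that $s_n^2=O(r_n^2)$ for every fixed $\rho$ and $z$.

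The first two proofs use the same rescaling. Take $z=0$ and a bandwidth $U=T\pm\sqrt T$. Put
\begin{gather*}
F(f)=\frac1{4\pi}\Big[\frac{f(0)}3+\frac12\sqrt{\big(2f(0)f''(0)-f'(0)^2\big)_+}+\frac12f''(0)_+\Big],\\
\cF_U=\{f\in C^3(\R):\ f\ge0,\ f(0)\le1,\ |f''|\le1,\ |f'''|\le1/U\}.
\end{gather*}
Let $f_\phi(y)=U^2p_\rho(y/U,\phi)$ and $S(\phi)=U^2p_\rho(0,\phi)+M(\phi)$, with $M$ as in Lemma \ref{Lreg}. By that lemma $f_\phi/S(\phi)\in\cF_U$ for almost all $\phi$, and
\begin{equation}\label{scale}
U\!\int F(f_\phi)\,d\nu=(1+o(1))\,nr_n^2,\qquad U\!\int S\,d\nu\le Cns_n^2,\qquad \int S^2d\nu\le CT^4 .
\end{equation}

\subsection{The upper bound}

We continue the usual ramp filter beyond its cut-off by an exponential chosen from the data. For $\operatorname{Re}\lambda>0$ let $k_\lambda$ be the real function with
\[
\widetilde k_\lambda(s)=s/2\quad(0\le s\le1),\qquad \widetilde k_\lambda(s)=\tfrac12e^{-\lambda(s-1)}\quad(s>1).
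\]
Let $\mathcal G_U$ be the set of numbers $(a+ib)/U$ with integers $1\le a\le U^2$ and $|b|\le U^2$. Take $U=T+\sqrt T$, $K_\lambda(x)=U^2k_\lambda(Ux)$ and $n_1=\lfloor n/T\rfloor$. Divide $[0,\pi]$ into $m=\lfloor n^{1/4}\rfloor$ equal bins. On each bin $I$, let $\hat\lambda(\phi)$ be a fixed minimizer over $\mathcal G_U$ of
\[
\sum_{i\le n_1}\mathbf 1(\Phi_i\in I)\,K_\lambda(X_i-[z,\Phi_i])^2 .
\]
The estimator is
\[
\widehat W_n(z)=\frac1{n-n_1}\sum_{i>n_1}K_{\hat\lambda(\Phi_i)}(X_i-[z,\Phi_i]).
\]

\begin{theorem}\label{T1}
Uniformly in $\rho\in\cW(\beta,L)$ and $z\in\R^2$,
\[
\bE_\rho\big(\widehat W_n(z)-W_\rho(z)\big)^2\le r_n^2(\rho,z)+o(s_n^2).
\]
\end{theorem}

\begin{proof}
Let $z=0$ and condition on the first $n_1$ observations. We have $|\widetilde K_\lambda(t)|\le|t|/2$ everywhere, and $\widetilde K_\lambda(t)=|t|/2$ for $|t|\le U$. By \eqref{slice}, Fourier inversion in polar coordinates and Cauchy--Schwarz, the bias is at most
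\[
C\int_{|w|>U}|\tW_\rho|\,dw\le C\sqrt Ue^{-\beta U}=o(n^{-1/2}).
\]
The variance is at most $(n-n_1)^{-1}\int v_{\hat\lambda(\phi)}(\phi)\,d\nu$, where
\[
v_\lambda(\phi)=\int K_\lambda(x)^2p_\rho(x,\phi)\,dx=U\int k_\lambda^2f_\phi\,dy .
\]
The size of $\mathcal G_U$ and the norms $\|K_\lambda\|_\infty$, $\|K_\lambda\|_2$ are at most $T^C$. Hence each empirical criterion, divided by $n_1$, estimates $\int_Iv_\lambda d\nu$ with mean absolute error at most $T^Cn^{-1/2}$. Summing these errors over $I$ and $\lambda$, and then using Lemma \ref{Lang} with $g=K_\lambda^2$, we get
\[
\bE\int v_{\hat\lambda}\,d\nu\le\sum_I\min_\lambda\int_Iv_\lambda\,d\nu+o(1)
\le\int\min_\lambda v_\lambda\,d\nu+T^Cm^{-1/12}+o(1).
\]
By Lemma \ref{Lunif}(a), $\min_\lambda v_\lambda(\phi)\le UF(f_\phi)+o(1)US(\phi)$. The result follows from \eqref{scale}.
\end{proof}

\subsection{The lower bound}

We use the following form of the van Trees inequality \cite{GL}. Let $p_\theta$ be densities which are absolutely continuous in $\theta$, with centred score and Fisher information $I(\theta)$. Let $G$ be a $C^1$ function, and let $\lambda(\theta)=\theta_0^{-1}\cos^2(\pi(\theta-\theta_1)/(2\theta_0))$ on $|\theta-\theta_1|\le\theta_0$. Then every estimator based on $n$ observations satisfies
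\begin{equation}\label{vT}
\sup_{|\theta-\theta_1|\le\theta_0}\bE_\theta(\widehat G-G(\theta))^2\ge\frac{(\int G'\lambda)^2}{n\int I\lambda+\pi^2/\theta_0^2}.
\end{equation}

\begin{theorem}\label{T2}
Fix $\kappa>0$ and let $B_n(\rho)=\{\rho'\in\cW(\beta,L):\|\rho'-\rho\|_1\le(\log n)^{-\kappa}\}$. Uniformly in $\rho\in\cW(\beta,L)$ and $z\in\R^2$,
\[
\inf_{\widehat W}\ \sup_{\rho'\in B_n(\rho)}\bE_{\rho'}\big(\widehat W-W_{\rho'}(z)\big)^2\ge r_n^2(\rho,z)-o(s_n^2).
\]
If $\kappa>2$, the left side equals $r_n^2(\rho,z)+o(s_n^2)$, and $\widehat W_n(z)$ attains this value.
\end{theorem}

\begin{proof}
Let $z=0$, $U=T-\sqrt T$ and $\delta=(\log n)^{-\kappa}/5$. The hardest family has the form
\[
\rho_\theta=(1-2\delta)\rho+2\delta\sigma+\theta\tau,\qquad|\theta|\le\theta_0=n^{-1/2}e^{\beta\sqrt T/2}.
\]

\noindent\textit{Construction of $\sigma$.} The thermal state $(1-s)s^{\bN}$ has $\tW(w)=\exp(-\frac{1+s}{4(1-s)}|w|^2)$. Let $\sigma$ be its uniform average over $s_0<s<1$, with $s_0$ so close to $1$ that $\|\sigma\|_\beta\le\sqrt L/2$. Keeping only those $s$ for which $1-s$ is of order $(k+1)^{-1}$, respectively $(1+|x|)^{-2}$, we find
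\begin{equation}\label{sigma}
\sigma\ge c(\bN+1)^{-2},\qquad p_\sigma(x,\phi)\ge c(1+|x|)^{-3}.
\end{equation}
Put $\bar p=p_\rho+\delta p_\sigma$.

\medskip\noindent\textit{Construction of $\tau$.} Let $\cD$ be the space of real functions $h$ with $\widetilde h\in C_c^\infty((-1,1)\setminus\{0\})$, and put
\[
\Lambda(h)=\frac1{4\pi}\int|s|\,\widetilde h(s)\,ds .
\]
Fix an integer $j\ge4$, large in terms of $\kappa$. Let $\cD_U$ consist of the $h\in\cD$ with $\|\widetilde h^{(i)}\|_\infty\le U$ for $0\le i\le j$. Such functions satisfy
\begin{equation}\label{hb}
|h(y)|\le CU(1+|y|)^{-j},\qquad|\widetilde h^{(i)}(s)|\le U|s|^{j-i}.
\end{equation}
If $S(\phi)\le T^5$, take the function $h\in\cD_U$ given by Lemma \ref{Lunif}(b) for $f_\phi/S(\phi)$, and set $H_\phi(x)=S(\phi)h(Ux)$. Otherwise set $H_\phi=0$. Define
\[
\mathcal J(\phi',\phi)=2\Lambda(H_{\phi'})-\int\frac{H_{\phi'}(x)^2}{\bar p(x,\phi)}\,dx .
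\]
By \eqref{sigma} and \eqref{hb}, the region $|Ux|>U^{1/8}$ contributes $o(1)$ to the integral if $j$ is large enough. On its complement we use $\bar p\ge p_\rho$. After rescaling, this gives
\[
\mathcal J(\phi,\phi)\ge UF(f_\phi)-o(1)US(\phi)-o(1)\qquad\text{if }S(\phi)\le T^5 .
\]
The choice of $h$ can be made measurable, since $\mathcal J$ is continuous in $\widetilde h\in C^j$ and we may select from a countable dense subset of $\cD_U$. As $F(f_\phi)\le CS(\phi)$ and $\int_{S>T^5}S\,d\nu\le C/T$, we obtain from \eqref{scale}
\[
\int\mathcal J(\phi,\phi)\,d\nu\ge nr_n^2-o(ns_n^2).
\]

Next we make the perturbation smooth in the angle. Divide $[0,\pi]$ into $m$ equal bins, and let $\Phi,\Phi'$ be as in Lemma \ref{Lang}. That lemma, \eqref{sigma} and \eqref{hb} give
\[
\bE\,|\mathcal J(\Phi',\Phi)-\mathcal J(\Phi',\Phi')|\le T^Cm^{-1/12},
\]
with $C$ independent of $m$. Let $m$ be the integer part of a large fixed power of $T$. Then there are points $\phi_I\in I$ with $\sum_I\int_I\mathcal J(\phi_I,\phi)\,d\nu\ge nr_n^2-o(ns_n^2)$. Choose smooth cut-offs $0\le\omega_I\le1$, supported in the interior of $I$ and equal to $1$ outside a fraction $1/m$ of $I$, whose first four derivatives are bounded by a power of $m$. Define $\tau$ by
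\[
\tW_\tau(tw_\phi)=\sum_I\omega_I(\phi)\widetilde H_{\phi_I}(t),\qquad t\in\R,\quad0\le\phi\le\pi .
\]
This function is smooth, has compact support in $0<|w|<U$, and satisfies $\tW_\tau(-w)=\overline{\tW_\tau(w)}$. So $\tau$ is a selfadjoint operator with a Schwartz kernel and trace zero. Moreover $p_\tau=\sum_I\omega_IH_{\phi_I}$ and $W_\tau(0)=\sum_I\Lambda(H_{\phi_I})\int\omega_Id\nu$. The cut-offs cost at most $T^C/m$, so
\begin{equation}\label{dual}
2W_\tau(0)-\mathcal I\ge nr_n^2-o(ns_n^2),\qquad\text{where }\mathcal I=\int p_\tau^2/\bar p\,d\mu .
\end{equation}

\noindent\textit{The family is physical.} By \eqref{hb}, the derivatives of $\tW_\tau$ up to order four are bounded by a power of $T$. Multiplying $\tau$ on either side by $\bQ$ or $\bP$ acts on $\tW_\tau$ as a first order differential operator with affine coefficients. Hence \eqref{slice} gives $\|(\bN+1)\tau(\bN+1)\|_2\le T^C$, and \eqref{sigma} gives $\pm\tau\le T^C\sigma$. It follows that $\pm\theta\tau\le\delta\sigma$. Thus $\rho_\theta$ is a state, $\|\rho_\theta-\rho\|_1\le5\delta$, and $p_{\rho_\theta}\ge(1-2\delta)\bar p$. Since $\theta_0\|\tau\|_\beta\le\theta_0T^Ce^{\beta U}=T^Ce^{-\beta\sqrt T/2}$, we also have
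\[
\|\rho_\theta\|_\beta\le(1-\delta)\sqrt L+o(\delta)\le\sqrt L .
\]
So $\rho_\theta\in B_n(\rho)$.

The Fisher information of the family is at most $\mathcal I/(1-2\delta)$. By \eqref{vT} and the inequality $a^2/b\ge2a-b$, the maximal risk is at least
\[
\frac{1-2\delta}n\Big(2W_\tau(0)-\mathcal I-\frac{\pi^2}{n\theta_0^2}\Big).
\]
Together with \eqref{dual}, this proves the lower bound.

Finally let $\kappa>2$ and $\rho'\in B_n(\rho)$. Splitting the Fourier integral at $|t|=C\log(1/\delta)$ and using \eqref{slice}, we get
\[
\int|\partial_x^i(p_\rho-p_{\rho'})(0,\phi)|\,d\nu\le C\delta\log^3(1/\delta)=o(T^{-2}),\qquad i=0,1,2 .
\]
As a function of $a=(f(0),f'(0),f''(0))$, $F$ is continuous and positively homogeneous of degree one. Hence $|F(a)-F(a')|\le\epsilon|a|+C_\epsilon|a-a'|$ for every $\epsilon>0$. For $f_\phi$ we have $|a|\le CS(\phi)$, so \eqref{scale} yields $r_n^2(\rho',0)=r_n^2(\rho,0)+o(s_n^2)$. Theorem \ref{T1} completes the proof.
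\end{proof}

The first term of \eqref{rate} is exactly \eqref{GA}. By Lemma \ref{Lreg} the other two are $O((T^2\sqrt{R_\rho(z)}+T)/n)$, so they are negligible when $T^2R_\rho(z)\to\infty$. In particular, Theorem \ref{T2} contains the lower bound of \cite{GA}.

Suppose instead that $R_\rho(0)=0$, and put $\rho_{kk}=\langle e_k,\rho e_k\rangle$. The identity
\[
\int\big(p_\rho(x,\phi)+p_\rho(-x,\phi)\big)d\nu=2\sum_k\rho_{kk}e_k(x)^2
\]
at $x=0$ shows that only odd $k$ occur, so that $W_\rho(0)=-1/\pi$. Dividing by $x^2$ and using Fatou's lemma gives $\int p''d\nu\ge2\sum_k\rho_{kk}e_k'(0)^2>0$. Hence $r_n^2$ is a positive multiple of $\log n/n$. In both cases $s_n^2=O(r_n^2)$ for fixed $\rho$ and $z$.

As an example, take $L$ large and mix the one-photon state with a proportion $t^2/T^2$ of vacuum. Then
\[
r_n^2(\rho,0)\sim\frac{T}{4\pi^{3/2}n}\Big(\frac{t^2}3+\sqrt2\,t+2\Big),
\]
so all three terms are needed. The kernel of \cite{GA} is $(2\pi)^{-1}[T\sin(Tx)/x+(\cos(Tx)-1)/x^2]$. At $t=0$ the density is $2x^2e^{-x^2}/\sqrt\pi$, and the resulting estimator has variance asymptotic to $T^2/(4\pi^2n)$. This exceeds the optimal risk by a factor of order $\log n$.

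\subsection{The upper bound for pure states}

Let $\zeta_\psi\in\R^2$ be the vector of means of $\bQ$ and $\bP$ in the state $\psi$.

\begin{theorem}\label{T3}
For every $0<\epsilon<1/4$ there is an estimator $\widehat W_n^\epsilon$ such that, uniformly in $\psi\in\cP(\beta,L)$ and $z\in\R^2$,
\[
\bE_\psi\big(\widehat W^\epsilon_n(z)-W_\psi(z)\big)^2\le\min\Big\{\frac{1+o(1)}{1-4\epsilon}\,\frac{\log n}{4\beta^2n\log\log n},\ \ C\,\frac{1+|z-\zeta_\psi|}n\Big\}.
\]
\end{theorem}

\begin{proof}
We clip the final estimator to $[-1/\pi,1/\pi]$. This does not increase the error, and it allows us to ignore events of probability $O(n^{-2})$. Let $\cE$ be the set of unit vectors $\xi$ with
\[
\sup_{\phi\in\R}\int e^{2\beta|x|}|\xi^\phi(x)|^2dx\le2\pi Le^{2\beta}.
\]

\noindent\textit{Linear statistics.} For an operator $A$ of finite rank put
\[
\gamma_A(x,\phi)=\frac12\int_{-T}^T|t|\,\overline{\tW_A(tw_\phi)}\,e^{-itx}dt .
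\]
By Lemma \ref{Lloc}, $p_\psi\le C$. Hence \eqref{slice}, Cauchy--Schwarz and Plancherel's theorem give $|\gamma_A|\le T^2\|A\|_1$ and
\begin{equation}\label{lin}
|\bE_\psi\gamma_A-\langle\psi,A^*\psi\rangle|\le\frac{C\|A\|_2}{\sqrt n},\qquad
\bE_\psi|\gamma_A|^2\le C\!\int_{|w|\le T}\!|w||\tW_A|^2dw\le CT\|A\|_2^2 .
\end{equation}

\noindent\textit{Construction of the pilot.} By Lemma \ref{Lloc}, the variables $X_i-\zeta_\psi\cdot w_{\Phi_i}$ are centred given $\Phi_i$ and have a bounded exponential moment. Also $\bE\,w_\Phi w_\Phi^\top$ is half the identity matrix. By Bernstein's inequality, the least squares estimator $\hat\zeta$ based on the first $\lfloor n/T\rfloor$ observations satisfies $|\hat\zeta-\zeta_\psi|\le1$ with probability $1-O(n^{-2})$. Move the origin to $\hat\zeta$. On this event $\psi\in\cE$, and $D:=|z|\le1+|z-\zeta_\psi|$.

Use the next $\lfloor n/T\rfloor$ observations to estimate the matrix elements of $\kb\psi\psi$ with indices $j,k\le T^3$, by averaging $\gamma_A$ for $A=\kb{e_j}{e_k}$. By Hoeffding's inequality all errors are below $n^{-0.45}$ with probability $1-O(n^{-2})$. From a countable dense subset of $\cE$, choose a vector $\xi$ whose matrix elements minimize the maximal deviation from these estimates, up to $1/n$. By Lemma \ref{Lloc} the elements with larger indices are negligible, and
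\begin{equation}\label{pilot}
\|E\psi\|\le\big\|\kb\psi\psi-\kb\xi\xi\big\|_2\le CT^3n^{-0.45}+Ce^{-cT^{3/2}}\le n^{-2/5},
\end{equation}
where $E=1-\kb\xi\xi$. From now on we condition on these two subsamples and assume that both events hold.

\medskip\noindent\textit{Construction of the correction.} If $D>T/2$ we estimate $W_\psi(z)$ by zero. Indeed, choosing $\phi$ with $[z,\phi]=D$, we get from \eqref{parity}
\[
\pi|W_\psi(z)|\le\int|\psi^\phi(x)||\psi^\phi(2D-x)|\,dx\le Ce^{-2\beta D}\le Cn^{-1/2}.
\]
Let now $D\le T/2$, and put $\chi=\Pi_z\xi$. If $D<T/\log^2T$, set $g=0$. Otherwise set
\[
\ell=(1-4\epsilon)\frac{2\beta}\pi\log T,\qquad\eta=\exp(-T^{1-\epsilon}),\qquad J=\{\phi\in[0,\pi]:2|[z,\phi]|\le\ell\},
\]
\begin{equation}\label{g}
g(x,\phi)=\frac{\mathbf 1_J(\phi)}{\nu(J)}\ \frac{2\operatorname{Re}\big(\chi^\phi(x)\overline{\xi^\phi(x)}\big)}{|\xi^\phi(x)|^2+\eta^2}.
\end{equation}
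Let $G$ be the bounded selfadjoint operator with $\langle f_1,Gf_2\rangle=\int\overline{f_1^\phi}\,g\,f_2^\phi\,d\mu$, so that $\bE_\psi g=\langle\psi,G\psi\rangle$. Put
\[
B=\Pi_z-G,\qquad b=\langle\xi,B\xi\rangle,\qquad h=EB\xi,\qquad A=\kb h\xi+\kb\xi h .
\]
We define $\pi\widehat W_n^\epsilon(z)$ as $b$ plus the average of $g+\gamma_A$ over the remaining $(1-o(1))n$ observations.

\medskip\noindent\textit{The bias.} We have $B=b+A+E(B-b)E$. By Lemma \ref{Lholo}, $\|B\|\le1+\|g\|_\infty\le n^{o(1)}$ and $\|h\|\le\|\chi-G\xi\|\le1$; for $g=0$ these bounds are immediate. So \eqref{parity} and \eqref{pilot} give
\[
\pi W_\psi(z)=b+\bE_\psi g+\langle\psi,A\psi\rangle+O(n^{-4/5+o(1)}).
\]
By \eqref{lin} the bias is $O(n^{-1/2})$.

\medskip\noindent\textit{The variance.} Suppose first that $D<T/\log^2T$. Then $h=\chi-b\xi$, and \eqref{parity} gives $\|\bQ h\|+\|\bP h\|\le C(1+D)$. Applying \eqref{marg} in both coordinate directions, we find $\int|w||\tW_A|^2dw\le C(1+D)$. By \eqref{lin} the risk is at most $C(1+D)/n$, which implies both claimed bounds.

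Suppose next that $T/\log^2T\le D\le T/2$. By Lemma \ref{Lholo} and \eqref{lin}, $\bE_\psi\gamma_A^2\le CT^{1-c}=o(D/\ell)$. The same lemma and \eqref{pilot} give
\[
(\bE_\psi g^2)^{1/2}\le(\bE_\xi g^2)^{1/2}+\|g\|_\infty\|E\psi\|\le(1+o(1))(2\pi D/\ell)^{1/2}.
\]
The risk is therefore at most
\[
(1+o(1))\frac{2D}{\pi\ell n}\le\frac{1+o(1)}{1-4\epsilon}\,\frac T{2\beta n\log T},
\]
which again implies both bounds.
\end{proof}

\subsection{The lower bound for pure states}

\begin{theorem}\label{T4}
Let $L>\|\kb{e_0}{e_0}\|_\beta^2$. For every $z\in\R^2$,
\[
\liminf_{n\to\infty}\ \frac{n\log\log n}{\log n}\ \inf_{\widehat W}\ \sup_{\psi\in\cP(\beta,L)}\bE_\psi\big(\widehat W-W_\psi(z)\big)^2\ge\frac1{4\beta^2}.
\]
\end{theorem}

\begin{proof}
By translation invariance the minimax risk does not depend on $z$, so we may let $z$ depend on $n$. We superpose a very well localized vector and a faint distant copy of it. The parameter is their relative phase. Fix $0<\epsilon<1/4$.

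\medskip\noindent\textit{Construction of the family.} Let $\beta'=(1+\epsilon)\beta$, $k=\pi/(2\beta')$ and
\[
h_a(x)=\exp(-x^2/2-a\cosh kx),\qquad0<a\le1 .
\]
Let $\varphi_s$ be the centred normal density with variance $s=\log T/T$, and let $\psi$ be $h_a*\varphi_s$ normalized in $L_2$. It is real and even. For $|y|\le\beta'$ we have $\operatorname{Re}\cosh k(x+iy)\ge0$, so $|\psi(x+iy)|\le Ce^{-x^2/4}$ uniformly in $a$ and $n$. Shifting the contour in $\tW_\psi(u,v)=\int e^{-iux}\psi(x-v/2)\psi(x+v/2)\,dx$ gives
\begin{equation}\label{dom}
|\tW_\psi(u,v)|\le Ce^{-\beta'|u|-v^2/8}.
\end{equation}
By dominated convergence, $\|\kb\psi\psi\|_\beta$ tends to its value at the vacuum as $n\to\infty$ and then $a\to0$. Fix $a$ so that $\limsup_n\|\kb\psi\psi\|_\beta^2<L$. Put
\[
D=T-\sqrt T,\qquad\alpha=\frac T{\sqrt n},\qquad\chi(x)=e^{iDx}\psi(x),\qquad\Psi_\theta=\frac{\psi+\alpha e^{i\theta}\chi}{\sqrt{Z_\theta}},
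\]
where $Z_\theta$ is the normalizing constant. Since $\langle\psi,\chi\rangle\to0$ by \eqref{dom}, we have $Z_\theta=1+o(1)$ and $\partial_\theta Z_\theta=o(\alpha)$. For each of the two cross terms of $\kb{\Psi_\theta}{\Psi_\theta}$, the function $|\tW|$ is a multiple of $|\tW_\psi|$ translated by a distance $D$. Therefore
\[
\|\kb{\Psi_\theta}{\Psi_\theta}\|_\beta\le Z_\theta^{-1}(1+2\alpha e^{\beta D}+\alpha^2)\,\|\kb\psi\psi\|_\beta .
\]
As $\alpha e^{\beta D}=Te^{-\beta\sqrt T}\to0$, all the states $\Psi_\theta$ belong to $\cP(\beta,L)$.

\medskip\noindent\textit{The overlap of the two components.} Put $x_0=(1+\epsilon)k^{-1}\log T$, $x_1=x_0/(1-2\epsilon)$ and $t=D\sin\phi$. We claim that
\begin{equation}\label{tail}
\int_{x>(1-\epsilon)t}|\psi^\phi(x)|^2dx\le n^{-2}\qquad\text{if }t\ge x_1 .
\end{equation}
The part of $h_a$ outside $[-x_0,x_0]$ has norm at most $C\exp(-aT^{1+\epsilon}/2)$, and can be neglected. The other part contributes to $\psi$ a superposition, with bounded total weight, of the vectors $\varphi_s(\cdot-y)$, $|y|\le x_0$. Each has norm at most $T$. In the corresponding state $\bX_\phi$ is normal, with mean at most $x_0$ and variance at most $(s+s^{-1}\sin^2\phi)/2$. Since $(1-\epsilon)t\ge x_0+\epsilon t$, the tail probability is at most
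\[
\exp\Big(-\frac{\epsilon^2}{s/t^2+1/(sD^2)}\Big)\le e^{-cT\log T}.
\]
Minkowski's inequality now gives \eqref{tail}.

Let $O(\phi)=\int\min(|\psi^\phi|^2,\alpha^2|\chi^\phi|^2)\,dx$, which is always at most $\alpha^2$. We have $|\chi^\phi(x)|=|\psi^\phi(x-t)|$. For $t\ge x_1$, split the integral at $(1-\epsilon)t$. By \eqref{tail} and Chebyshev's inequality, $O(\phi)\le n^{-2}+C\alpha^2/t^2$. Hence
\[
\int O(\phi)\,d\nu\le\frac{2\alpha^2}\pi\arcsin\frac{x_1}D+n^{-2}+\frac{C\alpha^2}{Dx_1}=(1+o(1))\frac{2\alpha^2x_1}{\pi D}.
\]

\noindent\textit{The Fisher information.} Let $\bar p_\theta=|\psi^\phi+\alpha e^{i\theta}\chi^\phi|^2$. The information $I(\theta)$ is the variance of $\partial_\theta\log\bar p_\theta$, so it is at most $Z_\theta^{-1}\int(\partial_\theta\bar p_\theta)^2/\bar p_\theta\,d\mu$. For $u,v>0$ we have the elementary integral
\[
\frac1{2\pi}\int_0^{2\pi}\frac{4u^2v^2\sin^2\theta}{u^2+v^2+2uv\cos\theta}\,d\theta=2\min(u^2,v^2).
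\]
Thus the mean of $I$ over the circle is at most
\[
\bar I=(1+o(1))\frac{4\alpha^2x_1}{\pi D}.
\]
Take $\theta_0=\epsilon$ in \eqref{vT}. Averaging over the centre of the prior, we find a $\theta_1$ with $\int I\lambda\le\bar I$.

Choose $|q|\le\pi/D$ with $\theta_1+Dq=-\pi/2$ modulo $2\pi$, and let $z=(q,D/2)$. By \eqref{parity},
\[
Z_\theta W_{\Psi_\theta}(z)=W_\psi(z)+\alpha^2W_\chi(z)+2\alpha\cos(\theta+Dq)\,W_\psi(q,0).
\]
Since $\psi$ is even, $W_\psi(0)=1/\pi$, and \eqref{dom} then gives $W_\psi(q,0)\to1/\pi$. So on the support of the prior $\partial_\theta W_{\Psi_\theta}(z)\ge(2\alpha/\pi)(\cos\epsilon-o(1))$. As $n\bar I\to\infty$, inequality \eqref{vT} bounds the maximal risk from below by
\[
(1+o(1))\frac{D\cos^2\epsilon}{\pi x_1n}=(1+o(1))\frac{(1-2\epsilon)\cos^2\epsilon}{(1+\epsilon)^2}\,\frac T{2\beta n\log T}.
\]
It remains to let $\epsilon\to0$.
\end{proof}

Letting $\epsilon\to0$ in Theorem \ref{T3} as well, we obtain \eqref{pure}.

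\section{Technical Lemmas}\label{S4}

\begin{lemma}\label{Lreg}
For $\rho\in\cW(\beta,L)$ let $M(\phi)=\int(1+|t|)^3|\tW_\rho(tw_\phi)|\,dt$. Then $\int M^2d\nu\le C$. For almost all $\phi$, the function $p_\rho(\cdot,\phi)$ is $C^3$, and it is bounded by $M(\phi)$ together with its first three derivatives.
\end{lemma}

\begin{proof}
Use $|\tW_\rho|\le1$ for $|t|\le1$ and Cauchy--Schwarz for $|t|>1$. This gives $M(\phi)^2\le C+C\int|t||\tW_\rho(tw_\phi)|^2e^{2\beta|t|}dt$, which we integrate over $\phi$. The second statement follows from \eqref{slice} by Fourier inversion.
\end{proof}

\begin{lemma}\label{Lang}
Divide $[0,\pi]$ into $m$ equal bins. Pick a bin uniformly, and then two independent uniform points $\Phi,\Phi'$ in it. For every state $\rho$ and every $g\in L_1(\R)$,
\[
\bE\int|g(x)|\,|p_\rho(x,\Phi)-p_\rho(x,\Phi')|\,dx\le Cm^{-1/12}\int|g| .
\]
\end{lemma}

\begin{proof}
By convexity it suffices to treat a pure state $\psi=\sum c_ke_k$. Parseval's identity in $\phi$ and \eqref{herm} give, for almost all $x$, $\int_0^{2\pi}|\psi^\phi(x)|^2d\phi\le C$ and
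\[
\frac1{2\pi}\int_0^{2\pi}|\psi^{\phi+t}(x)-\psi^\phi(x)|^2d\phi=\sum_k|c_k|^2e_k(x)^2|e^{-ikt}-1|^2\le C|t|^{1/6}.
\]
By Cauchy--Schwarz, $\int_0^{2\pi}|p_\psi(x,\phi+t)-p_\psi(x,\phi)|\,d\phi\le C|t|^{1/12}$. The claim follows because $(\Phi,\Phi'-\Phi)$ has density at most $m/\pi^2$ and $|\Phi'-\Phi|\le\pi/m$.
\end{proof}

Let $\Gamma$ be the cone of nonnegative polynomials of degree at most two. Its interior consists of the polynomials $a((y-y_0)^2+b^2)$ with $a,b>0$. Its boundary consists of the squares of real affine functions.

\begin{lemma}\label{Lvar}
Let $V(y)=a((y-y_0)^2+b^2)$ with $a,b>0$, and let $\lambda=b+iy_0$. Then
\[
F(V)=\int k_\lambda^2V=\sup_{h\in\cD}\Big\{2\Lambda(h)-\int h^2/V\Big\}.
\]
For every real affine function $l$ we have $F(l^2)=\sup_{g\in\cD}\{2\Lambda(lg)-\int g^2\}$.
\end{lemma}

\begin{proof}
Call a real $k\in L_2(V\,dy)$ admissible if $\widetilde k(s)=|s|/2$ on $[-1,1]$. With $u(s)=e^{isy_0}\widetilde k(s)$, Plancherel's theorem gives
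\[
\int k^2V=\frac a\pi\int_0^\infty\big(|u'|^2+b^2|u|^2\big)ds .
\]
The interval $[0,1]$ contributes $(a+V(0)/3)/(4\pi)$. The integrand is at least $-b(|u|^2)'$, with equality when $u'=-bu$. So $[1,\infty)$ contributes at least $ab/(4\pi)$, with equality for $k=k_\lambda$. Thus $k_\lambda$ minimizes $\int k^2V$ among admissible functions, and the minimum is $F(V)$.

For $h\in\cD$ we have $\Lambda(h)=\int k_\lambda h$. Hence the first supremum is the squared norm of the projection $k^*$ of $k_\lambda$ onto the closure of $\cD/V$ in $L_2(V\,dy)$. Since $\int(k^*-k_\lambda)h=0$ for all $h\in\cD$, the function $k^*$ is admissible. Its squared norm is therefore at least $F(V)$, and so equal to it.

Finally let $l=l_0+l_1y$. Then $\Lambda(lg)=\int k_1lg$, and the Fourier transform of $k_1l$ on $(-1,1)$ is $(l_0|s|+il_1\operatorname{sgn}s)/2$. Projecting $k_1l$ onto the closure of $\cD$ in $L_2$, we see that the second supremum is $(l_0^2/3+l_1^2)/(4\pi)=F(l^2)$.
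\end{proof}

\begin{lemma}\label{Lunif}
Uniformly in $f\in\cF_U$ as $U\to\infty$:
\begin{enumerate}
\item[(a)] $\min_{\lambda\in\mathcal G_U}\int k_\lambda^2f\le F(f)+o(1)$;
\item[(b)] there is $h\in\cD_U$ with $2\Lambda(h)-\int_{|y|\le U^{1/8}}h^2/f\ge F(f)-o(1)$, where $0/0=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a_0+a_1y+a_2y^2$ be the Taylor polynomial of $f$ at zero. We have $0\le a_0\le1$ and $|a_2|\le1/2$, and $f(\pm1)\ge0$ gives $|a_1|\le3/2$. So it suffices to consider sequences $f\in\cF_U$, $U\to\infty$, whose Taylor polynomials converge to some $V$. Then $f\to V$ pointwise, $V\in\Gamma$, $f\le C(1+y^2)$ and $F(f)\to F(V)$.

(a) The map $\lambda\mapsto k_\lambda$ is continuous into $L_2((1+y^2)dy)$, and every $\lambda$ in the right half plane is a limit of grid points. By dominated convergence, the upper limit of the minimum is at most $\inf_\lambda\int k_\lambda^2V$. By Lemma \ref{Lvar} this is at most $F(V+\epsilon(1+y^2))$, which tends to $F(V)$ as $\epsilon\to0$.

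(b) We first find $V_U\in\Gamma$ such that $V_U\to V$ and $f\ge V_U$ on $|y|\le U^{1/8}$. After passing to a subsequence, one of two cases holds.

If $a_2\le U^{-3/8}$, put $Y=U^{3/16}$. From $0\le f(\pm Y)\le a_0\pm a_1Y+a_2Y^2+1$ we get $|a_1|Y\le3$ and $|a_2|Y^2\le2$. So $f=a_0+o(1)$ uniformly on $|y|\le U^{1/8}$, and we take for $V_U$ the minimum of $f$ on this interval.

If $a_2>U^{-3/8}$, then $f''=2a_2(1+O(U^{-1/8}))$ on $|y|\le U^{1/2}$. Hence $f'$ vanishes at a point $y_1=O(U^{3/8})$, and on the same interval
\[
f(y)=(1+O(U^{-1/8}))\big[f(y_1)+a_2(y-y_1)^2\big].
\]
We take for $V_U$ the bracket multiplied by $1-CU^{-1/8}$. It converges to $V$ because $f$ does.

If $V$ is in the interior of $\Gamma$, then $V_U\ge(1-o(1))V$, and we use a fixed, nearly optimal $h$ from Lemma \ref{Lvar}. If $V=l^2$, drop the smaller eigenvalue from the $2\times2$ matrix which represents $V_U$ as a quadratic form in $(1,y)$. This gives $V_U\ge l_U^2$ with affine $l_U\to l$. Take $h=l_Ug$, with a fixed, nearly optimal $g$ from Lemma \ref{Lvar}. Then the integral of $h^2/f$ is at most $\int g^2$, and $\Lambda(h)\to\Lambda(lg)$. In both cases $h\in\cD_U$ for large $U$.
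\end{proof}

\begin{lemma}\label{Lloc}
If $\psi\in\cP(\beta,L)$, then $\int e^{2\beta|x-[\zeta_\psi,\phi]|}|\psi^\phi(x)|^2dx\le2\pi L$ for all $\phi$. If $\xi=\sum c_ke_k\in\cE$, then $|c_k|\le Ce^{-c\sqrt k}$. In particular $|\xi^\phi(x)|\le C$ and $p_\psi\le C$.
\end{lemma}

\begin{proof}
Let $X,X'$ be independent with density $|\psi^\phi|^2$. By \eqref{marg}, $\bE e^{2\beta|X-X'|}\le2\pi L$. Jensen's inequality in $X'$ gives the first claim. It shows that a translate of $\psi$ lies in $\cE$.

Averaging the definition of $\cE$ over $\phi\in[0,2\pi]$ gives $\sum_k|c_k|^2\,\bE e^{2\beta|Y_k|}\le C$, where $Y_k$ has density $e_k^2$. We have $\bE Y_k^2=k+\frac12$ and $\bE Y_k^4\le3(k+\frac12)^2$. H\"older's inequality gives $\bE|Y_k|\ge\sqrt{k/3}$, and Jensen's inequality gives the bound on $c_k$. The last statement follows from \eqref{herm}.
\end{proof}

\begin{lemma}\label{Llog}
Fix $0<\beta'<\beta$. For all $\xi\in\cE$, all $\phi$, and all $R\ge1$ and $t>0$,
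\[
\big|\{x\in[-R,R]:|\xi^\phi(x)|\le e^{-t}\}\big|\le CRe^{\pi R/(2\beta')}/t .
\]
\end{lemma}

\begin{proof}
The bound on $\xi^{\phi+\pi/2}$ in the definition of $\cE$ shows that $f=\xi^\phi$ extends analytically to the strip $|\operatorname{Im}x|<\beta'$, where it is bounded by a constant $C_1\ge1$. The bound on $\xi^\phi$ gives a real point $|x_0|\le C$ with $|f(x_0)|\ge c$.

Let $k=\pi/(4\beta')$. The function $w=\tanh k(x-x_0)$ maps the strip onto the unit disc, and $(1-|w|)^{-1}\le Ce^{2kR}$ for $x\in[-R,R]$. Let $x_i$, $i\ge1$, be the zeros of $f$ in the strip, and $w_i$ their images. The Blaschke factorization reads
\[
\log\frac{C_1}{|f(x)|}=u(w)+\sum_i\log\frac1{\varrho_i},\qquad\varrho_i=\Big|\frac{w-w_i}{1-\overline{w_i}w}\Big| ,
\]
with $u$ harmonic and nonnegative. Evaluating at $x_0$ gives $u(0)+\sum_i(1-|w_i|)\le C$. Harnack's inequality gives $u(w)\le C/(1-|w|)$. For the other terms,
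\[
\log\frac1{\varrho_i}\le2(1-\varrho_i^2)\varrho_i^{-1/2}\le8\,\frac{1-|w_i|}{1-|w|}\,\varrho_i^{-1/2}.
\]
For real $x$ we have $\varrho_i=|\sinh k(x-x_i)/\cosh k(x-\overline{x_i})|\ge|\tanh k(x-\operatorname{Re}x_i)|$, so $\int_{-R}^R\varrho_i^{-1/2}dx\le CR$. Altogether $\int_{-R}^R\log(C_1/|f|)\,dx\le CRe^{2kR}$, and Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{Lholo}
Let $\xi\in\cE$, $\chi=\Pi_z\xi$ and $T/\log^2T\le D=|z|\le T/2$. The function $g$ in \eqref{g} and the associated operator $G$ satisfy, uniformly in $\xi$ and $z$,
\[
\|g\|_\infty\le n^{o(1)},\qquad\|G\xi-\chi\|\le T^{-c},\qquad\bE_\xi g^2\le(1+o(1))\frac{2\pi D}\ell .
\]
\end{lemma}

\begin{proof}
The set $J$ is a union of at most two intervals, of total length $|J|=2\arcsin(\ell/(2D))\in[\ell/D,\,2\ell/D]$. By Lemma \ref{Lloc}, $|g|\le C/(\eta|J|)\le n^{o(1)}$.

Let $\Theta(v)=v^2/(1+|v|^2)$, a Lipschitz function on $\mathbb C$ bounded by $1$. For $\phi\in J$,
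\begin{equation}\label{three}
\nu(J)\,g\,\xi^\phi=\chi^\phi-\chi^\phi\delta_\phi+\overline{\chi^\phi}\,\Theta_\phi,\qquad
\delta_\phi=\frac{\eta^2}{|\xi^\phi|^2+\eta^2},\quad\Theta_\phi=\Theta(\xi^\phi/\eta).
\end{equation}
The last term is the twin image of holography. We shall prove that
\begin{align}
\|\chi^\phi\delta_\phi\|&\le T^{-c}\quad\text{for all }\phi\in J,\label{dark}\\
\frac1{|J|}\Big|\int_J\!\int f^\phi\chi^\phi\,\overline{\Theta_\phi}\,dx\,d\phi\Big|&\le T^{-c}\quad\text{for all unit vectors }f.\label{twin}
\end{align}
These imply the lemma. Integrating \eqref{three} against $\overline{f^\phi}$ gives $|\langle f,G\xi-\chi\rangle|\le2T^{-c}$. The squared norm of the right side of \eqref{three} is at most $2+2\operatorname{Re}\int(\chi^\phi)^2\overline{\Theta_\phi}\,dx+CT^{-c}$. Using \eqref{twin} with $f=\chi$, we get $\bE_\xi g^2\le(2+o(1))/\nu(J)$, and $1/\nu(J)\le\pi D/\ell$.

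\medskip\noindent\textit{Proof of \eqref{dark}.} Put $R=(1-3\epsilon)(2\beta/\pi)\log T$. By \eqref{parity}, $|\chi^\phi(x)|=|\xi^\phi(2[z,\phi]-x)|\le C$. For $\phi\in J$ it follows that
\begin{equation}\label{out}
\int_{|x|>R}|\chi^\phi|^2dx\le Ce^{-2\beta(R-\ell)}\le T^{-c}.
\end{equation}
On $[-R,R]$ we have $\delta_\phi\le\eta$ unless $|\xi^\phi|\le\sqrt\eta$. Take $\beta'=(1-\epsilon)\beta$ in Lemma \ref{Llog}, so that $e^{\pi R/(2\beta')}\le T^{1-2\epsilon}$. The exceptional set then has measure at most $CRT^{-\epsilon}$, which proves \eqref{dark}.

\medskip\noindent\textit{Proof of \eqref{twin}.} The idea is that $f^\phi\chi^\phi$ oscillates in $\phi$ much faster than $\Theta_\phi$. Let $N=T^{2-\epsilon}$ and $d=\lceil T^{1-\epsilon/2}\rceil$. In the series $\xi^\phi=\sum c_ke^{-ik\phi}e_k$, drop the terms with $k>N$. On each interval of $J$, replace the remaining exponentials by their Taylor polynomials of degree $d-1$ at the midpoint. By Lemma \ref{Lloc}, and since $N|J|=o(d)$, the uniform error is at most
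\[
Ce^{-c\sqrt N}+C(eN|J|/d)^d\le Ce^{-cd}=o(\eta/T).
\]
Define $\Theta^*(x,\phi)$ on $[-R,R]\times J$ by substituting this polynomial for $\xi^\phi(x)$ in $\Theta_\phi(x)$. Extend it by zero to $\R\times(\R/2\pi\mathbb Z)$. By \eqref{out}, it suffices to prove \eqref{twin} with $\Theta^*$ in place of $\Theta_\phi$.

For fixed $x$ and on each interval of $J$, the real and imaginary parts of $\Theta^*$ are rational functions of $\phi$ of degree at most $2d$, bounded by $1$. So $\Theta^*(x,\cdot)$ has total variation at most $Cd$ on the circle.

Let $\mathcal K$ be the Fej\'er kernel of degree $K=\lfloor D^2\rfloor$, normalized to have integral one. Then $\Delta:=\int_{-\pi}^\pi|t|\mathcal K(t)\,dt\le C\log K/K$. Convolution with $\mathcal K$ changes a function, in $L_1$ norm, by at most $\Delta$ times its total variation. Convolving in $\phi$, write
\[
\Theta^*=\Theta^{(1)}+\Theta^{(2)},\qquad\Theta^{(1)}=\mathcal K*\Theta^*,\qquad|\Theta^{(1)}|\le\mathcal K*\mathbf 1_J .
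\]
We bound the contributions of the two parts to $\int_0^{2\pi}\!\int f^\phi\chi^\phi\overline{\Theta^*}\,dx\,d\phi$.

By \eqref{parity}, $\Pi_z\bN\Pi_z=\bN-2(q\bQ+p\bP)+2D^2$, where $z=(q,p)$. Lemma \ref{Lloc} then gives $\|(\bN-2D^2)\chi\|\le CD$. So the projection $\chi_0$ of $\chi$ onto the span of $e_0,\dots,e_K$ has norm at most $C/D$. The product $f^\phi(\chi-\chi_0)^\phi$ contains only harmonics $e^{-ik\phi}$ with $k>K$, and these are orthogonal to $\Theta^{(1)}$. Thus $\Theta^{(1)}$ contributes at most $\|\chi_0\|\int\mathcal K*\mathbf 1_J\le C|J|/D$.

Outside $J$ we have $|\Theta^{(2)}|\le\mathcal K*\mathbf 1_J$, and these angles contribute at most $C\Delta$. On $J$ we use $|\chi^\phi|\le C$, Cauchy--Schwarz and
\[
\iint|\Theta^{(2)}|^2\le2\iint|\Theta^{(2)}|\le CRd\Delta ,
\]
which gives a contribution of at most $C(|J|Rd\Delta)^{1/2}$. After division by $|J|\ge\ell/D$, the total is at most
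\[
C\big(D^{-1}+D\Delta+(dD\Delta)^{1/2}\big).
\]
Since $D\Delta\le C\log^3T/T$, this is at most $T^{-\epsilon/5}$.
\end{proof}

\end{document}
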